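# AN INTEGRAL FORMULA FOR GAUSSIAN SUPREMA ON VAPNIK–ČERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

On a countable VC graph class of index $V$ whose members have $L^2(P)$ norm at most $\sigma$, the expected supremum of the Gaussian limit of the empirical process is shown to equal an explicit integral functional, with constant one, up to an additive error $K\sigma V^{1/2}\log V$. Nothing is assumed about the envelope. For finite classes of fixed index in which independent copies of the maximizer overlap little, a version of the formula has error $o(\sigma)$, at a rate optimal up to logarithms. As an application, the almost sure upper limit of the weighted Gaussian process on a countable VC class of sets is evaluated for every weight $q$ with $q^2(C)/P(C)\to\infty$ as $P(C)\to0$.

*Key words and phrases.* Vapnik–Červonenkis class, Gaussian process, majorizing measure, weighted empirical process, rate distortion.

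## 1. Introduction.

Let $P$ be a law on $(T,\mathscr B)$, let $P_n$ be the empirical measure of $n$ independent observations from $P$, and put $\nu_n:=n^{1/2}(P_n-P)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. On a class $\mathscr F\subset L^2(P)$, the finite-dimensional distributions of $\nu_n$ converge to those of a centered Gaussian process $G_P$. If $Z$ is an independent standard normal variable, then $W_P(f):=G_P(f)+P(f)Z$ is the isonormal process, with covariance $\langle f,g\rangle$.

Alexander (1987) proved that a suitably measurable VC graph class with envelope $F$ is $P$-Donsker if it is $P$-pregaussian and $u^2P[F>u]\to0$. Unlike the theorem of Pollard (1982), this allows $P(F^2)=\infty$. The entropy bound for VC classes then says nothing, and $E\sup G_P$ can be an arbitrarily large multiple of $\sigma:=\sup\|f\|$ even when the index is 2. The good behavior of $G_P$ therefore enters as a hypothesis.

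The same is true in the main application of that paper, to the processes $\nu_n(C)/q(C)$ on a VC class of sets. Integral tests for the Gaussian hypothesis are given there in two special cases. For general $q$, Proposition 5.2 of the paper shows that if $G_P/q$ is bounded, then

$$\limsup_{P(C)\to0}G_P(C)/q(C)=\theta\quad\text{a.s.}\tag{1.1}$$

for some constant $\theta$. The proof uses a zero-one law and gives no value. What is $\theta$? More generally, what does the VC property say about the size of $G_P$ when there is no useful envelope?

We show that it determines $E\sup G_P$ to within a multiple of $\sigma$. For a class of sets put

$$J(\mathscr C):=\sup_\pi\int\!\!\int_0^\infty-\log\Big(\int e^{-u^2P(C\setminus D)/2}\,d\pi(D)\Big)\frac{du}{u^2}\,d\pi(C),$$

where $\pi$ ranges over finitely supported laws on $\mathscr C$. Section 2 extends this definition to functions. For every countable VC graph class of index $V$ with $\sigma<\infty$, we prove that $E\sup_{\mathscr F}G_P$ and $J(\mathscr F)$ are both infinite or satisfy

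$$\big|E\sup\nolimits_{\mathscr F}G_P-J(\mathscr F)\big|\le K\sigma V^{1/2}\log V,\tag{1.2}$$

with $K$ universal. The error does not grow with the supremum. In (1.1) the relevant $\sigma$ tends to 0, so we obtain $\theta$ exactly.

There is also a finer estimate. Suppose $\mathscr F$ is finite and two independent copies of the maximizer of $W_P$ have overlap $O(\sigma^2/\lambda)$, in the exponential sense of (2.2) below. Then the integral, evaluated at the law of the maximizer, gives $E\max W_P$ with error $O(\sigma\lambda^{-1/6}\log^3\lambda)$ for fixed $V$. The exponent $1/6$ cannot be improved.

For arbitrary Gaussian processes, the majorizing measure theorem of Fernique (1975) and Talagrand (1987) determines the expected supremum up to a universal factor. Liu (2025) recast it as a rate-distortion integral, for a prescribed law of the index. Zadik (2026) proved the lower bound by integrating an estimation error over signal strengths; see also Pathak and Zhivotovskiy (2026), and arXiv:2612.31552 for two-sided bounds with explicit factors. Our $J$ is a one-sided variant of Liu's functional, and Lemma 4.5 adapts Zadik's identity. The new point is that the VC property removes the multiplicative loss.

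Exact leading constants are known for the random energy models treated by Bovier and Kurkova (2004) and Bolthausen and Kistler (2006). For branching processes with decreasing variance, Fang and Zeitouni (2012) and Mallein (2015) found a correction of order $n^{1/3}$ at time $n$. This is $\sigma\lambda^{-1/6}$ in our notation. So, under our overlap condition and up to logarithms, no VC graph class of fixed index has a larger correction than these trees. A related use of the VC property, counting traces on a single set, occurs in work on sunflowers and thresholds by Balogh et al. (2024) and Shangguan (2026).

## 2. The main results.

The *region* of a function $f$ is the set of $(t,x)$ with $x$ between $0$ and $f(t)$, inclusive. A class is a *VC graph class of index at most* $V$ if its regions shatter no $V$ points of $T\times\mathbb R$. Throughout this section $\mathscr F$ is a countable class of this kind, $V\ge2$, and $\|f\|\le\sigma$ for all $f\in\mathscr F$, where $0<\sigma<\infty$. The letter $K$ denotes universal constants, which may change from line to line.

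The regions of $f$ and $g$ intersect in the region of the pointwise median of $0$, $f$ and $g$. The part of $f$ missed by $g$ is thus

$$f\ominus g:=f-\operatorname{med}(0,f,g).$$

This is $(f-g)^+$ for nonnegative functions, and $1_{C\setminus D}$ for indicators. For finitely supported laws $\mu,\pi$ on $\mathscr F$ define

$$J_\mu(f):=\int_0^\infty-\log\Big(\int e^{-u^2\|f\ominus g\|^2/2}\,d\mu(g)\Big)\frac{du}{u^2},$$

$$J(\pi):=\int J_\pi\,d\pi,\qquad J(\mathscr F):=\sup_\pi J(\pi).$$

As in Liu (2025) and van Handel (2025), we use Fernique's functional

$$w(\pi):=\sup EW_P(f),$$

where the supremum is over all couplings of $W_P$ with a random index $f$ of law $\pi$.

**THEOREM 2.1.** *For every finitely supported law $\pi$ on $\mathscr F$,*

$$-K\sigma V^{1/2}\log V\le w(\pi)-J(\pi)\le K\sigma V^{1/2}.\tag{2.1}$$

**COROLLARY 2.2.** (i) *For every $b:\mathscr F\to\mathbb R$, the quantities*

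$$E\sup_{f\in\mathscr F}\big(G_P(f)+b(f)\big)\quad\text{and}\quad\sup_\pi\Big(J(\pi)+\int b\,d\pi\Big)$$

*are both infinite or differ by at most $K\sigma V^{1/2}\log V$.*

(ii) *If $\mathscr F$ is finite, (1.2) also holds with $\inf_\mu\max_fJ_\mu(f)$ in place of $J(\mathscr F)$.*

(iii) *If $\mathscr F$ is $P$-Donsker, then for $t>0$,*

$$\limsup_n\mathbb P\Big[\big|\sup\nolimits_{\mathscr F}\nu_n-J(\mathscr F)\big|\ge\sigma\big(KV^{1/2}\log V+t\big)\Big]\le2e^{-t^2/2}.$$

Call $\pi$ *$\lambda$-diffuse* if

$$\iint\exp\big(\lambda P(|fg|)/\sigma^2\big)\,d\pi(f)\,d\pi(g)\le2.\tag{2.2}$$

Since $e^{\lambda x}\le1+xe^\lambda$ on $[0,1]$, it suffices that $\big\|\int|f|\,d\pi(f)\big\|^2\le e^{-\lambda}\sigma^2$.

**THEOREM 2.3.** *If $\pi$ is finitely supported and $\lambda$-diffuse, with $\lambda\ge2$, then*

$$|w(\pi)-J(\pi)|\le KV^2\sigma\lambda^{-1/6}\log^3\lambda.\tag{2.3}$$

**COROLLARY 2.4.** *Let $\mathscr F$ be finite, and let $\pi^*$ be the law of the maximizer of $W_P$, with ties broken uniformly. Suppose $\pi^*$ is $\lambda$-diffuse, $\lambda\ge2$. Then $E\max W_P$ is within the right side of (2.3) both of $J(\pi^*)$ and of the supremum of $J$ over $\lambda$-diffuse laws. The hypothesis holds if the functions are nonnegative and $\operatorname{var}(\max W_P)\le e^{-\lambda}\sigma^2$.*

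If a group of measure-preserving maps acts transitively on $\mathscr F$, then $\pi^*$ is uniform and no optimization is needed.

The next result shows that both error terms are sharp up to logarithms, in $V$ and in $\lambda$ respectively.

**PROPOSITION 2.5.** (i) *If a class of sets shatters $v$ points, there are $P$ and $\pi$ with $w(\pi)-J(\pi)\ge v^{1/2}/60$.*

(ii) *For arbitrarily large $\lambda$ there is a finite class of index 2 for which $\pi^*$ is uniform and $\lambda$-diffuse, and $J(\pi^*)-E\max W_P\ge\sigma\lambda^{-1/6}/20$.*

Thus a countable class of sets is a VC class if and only if $|w(\pi)-J(\pi)|$ is bounded over all $P$ and $\pi$. We do not know whether the factor $\log V$ in (2.1) is needed.

## 3. Weighted processes.

Let $\mathscr C$ be a countable VC class of sets of positive probability, with $\inf_{\mathscr C}P(C)=0$. Let $q$ be a positive function on $\mathscr C$. The functions $f_C:=1_C/q(C)$ form a VC graph class (Alexander (1987), Section 2), say of index at most $V$, and

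$$\|f_C\ominus f_D\|^2=\frac{P(C\setminus D)}{q^2(C)}+P(C\cap D)\Big[\Big(\frac1{q(C)}-\frac1{q(D)}\Big)^+\Big]^2.$$

Put

$$\mathscr F_\varepsilon:=\{f_C:P(C)\le\varepsilon\},\qquad\sigma_\varepsilon:=\sup\nolimits_{\mathscr F_\varepsilon}\|f\|,\qquad Z_\varepsilon:=\sup\nolimits_{\mathscr F_\varepsilon}G_P.$$

By Lemma 5.1 of Alexander (1987), $G_P/q$ can be a.s. bounded only if $\sigma_\varepsilon\to0$. This is our only assumption on the weight.

**THEOREM 3.1.** *Suppose $\sigma_\varepsilon\to0$ as $\varepsilon\to0$. Then*

$$\limsup_{P(C)\to0}G_P(C)/q(C)=\lim_{\varepsilon\to0}J(\mathscr F_\varepsilon)\quad\text{a.s.,}\tag{3.1}$$

*whether the right side is finite or not. If it is finite, then for all small $\varepsilon$ and all $t>0$,*

$$\mathbb P\big[|Z_\varepsilon-J(\mathscr F_\varepsilon)|\ge\sigma_\varepsilon(KV^{1/2}\log V+t)\big]\le2e^{-t^2/2}.\tag{3.2}$$

In particular, the Gaussian condition in Theorem 3.4 of Alexander (1987) says that the limit in (3.1) is zero. Talagrand's theorem already decides whether $\theta$ vanishes, but it gives the value only up to a factor.

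**EXAMPLE 3.2.** *Products of trees.* Let $\alpha$ be a law on $\{0,\dots,n\}^d$ with distribution function $A$, and write $|k|:=\sum k_i$. For $x\in(\{0,1\}^n)^d$, let $x|k$ be the $d$-tuple of prefixes of lengths $k_1,\dots,k_d$. With independent standard normal variables $Z_{x|k}$, set

$$X_x:=\sum_k\alpha(k)^{1/2}Z_{x|k}.$$

For $d=1$ this is a branching random walk with arbitrary variances. For $d>1$ the covariance need not be hierarchical. The process is $W_P$ evaluated at a fixed function times the indicator of a product of $d$ paths. Such products form a VC class whose index is bounded in terms of $d$ (Dudley (1984)). We show in Section 5 that

$$E\max_xX_x=\int_0^\infty\min_k\Big[|k|\log2+\frac{u^2}2\big(1-A(k)\big)\Big]\frac{du}{u^2}+O(1),\tag{3.3}$$

with a constant depending only on $d$. If $A(k)\le M|k|/n$ for all $k$, the error is $O(n^{-1/6}\log^3n)$ as $n\to\infty$, with a constant depending only on $d$ and $M$.

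## 4. Proof of the main theorems.

We begin with an outline. The VC property is used only through Lemma 4.1: the parts of the members of $\mathscr F$ lying under one fixed function form a class of logarithmic entropy. For the upper bound we approximate $f$ from below and sum the increments using an exact identity.

For the lower bound we observe $uf$ in white noise, and bound $w(\pi)$ below by the integral over $u$ of half the mean squared error of an estimator with law $\pi$. Such an estimator errs twice. It misses a part of $f$, and it adds a part at least about as large elsewhere. This cancels the factor one half. Both errors are compared with the minimizer of a random energy on a small set of cells. Stability of that minimizer makes the losses summable over dyadic ranges of $u$.

We may take $\mathscr F$ to be the support of $\pi$. Both $w$ and $J$ are homogeneous of degree one, so we normalize to

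$$\sigma^2=V.$$

Next we reduce to nonnegative functions. Put $\tilde f:=(f^+,f^-)$ on two copies of $(T,P)$, a space of total mass 2. The index is still at most $V$, norms are unchanged, and

$$\|(\tilde f-\tilde g)^+\|=\|f\ominus g\|,\qquad\|\tilde f-\tilde g\|\le\|f-g\|,\qquad\langle\tilde f,\tilde g\rangle\le P(|fg|).$$

So $J$ is unchanged and (2.2) is preserved. By Kantorovich duality,

$$w(\pi)=\inf_b\Big[E\max(W_P+b)-\int b\,d\pi\Big].$$

The Sudakov–Fernique inequality for processes with equal means (Adler and Taylor (2007), Theorem 2.2.3) therefore shows that passing to $\tilde f$ does not increase $w$. It thus suffices to prove the lower bounds for the new class.

For the upper bounds, the linear Gaussian process $\xi(h_1,h_2):=W_P(h_1-h_2)$ satisfies $\xi(\tilde f)=W_P(f)$ and

$$E\xi(h)^2\le2\|h\|^2\ \text{ for all }h,\qquad E\xi(h)^2\le\|h\|^2\ \text{ for }h\ge0.\tag{4.1}$$

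We will bound $E\xi(\tilde f)$ under any coupling. We now drop the tildes, and write $W$ for the isonormal process on the new space.

From here on $f$ has law $\pi$, and $\bar\sigma^2:=E\|f\|^2\le V$. Put

$$L(s):=-E\log\int e^{-s\|(f-g)^+\|^2/2}\,d\pi(g),\qquad\delta(u):=\tfrac12\bar\sigma^2u^2-L(u^2).$$

Then $J(\pi)=\int_0^\infty L(u^2)u^{-2}du$. The function $L$ is smooth and concave, with $L(0)=0$ and $0\le L'\le\bar\sigma^2/2$. Hence $\delta(u)/u^2$ is nonnegative and nondecreasing. Using also $\|f\|^2-\|(f-g)^+\|^2\le2\langle f,g\rangle$ and Jensen's inequality, we get

$$\int_0^B\delta(u)\frac{du}{u^2}\le\frac{\delta(B)}B,\qquad\delta(u)\le\log\iint e^{u^2\langle f,g\rangle}\,d\pi\,d\pi.\tag{4.2}$$

Write $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. For a random function $M$ put $R(M):=E\|(f-M)^+\|^2$. By the Gibbs variational principle, every $\mathscr F$-valued $g$ satisfies

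$$L(s)\le E\,\mathrm{KL}\big(\mathscr L(g\mid f)\,\|\,\pi\big)+\tfrac s2R(g).\tag{4.3}$$

Equality holds for the *Gibbs kernel*, which is proportional to $e^{-s\|(f-g)^+\|^2/2}d\pi(g)$. If $c$ is a random subset of $\mathscr F$, and $g$ is then drawn from $\mu(\cdot\mid c)$, we have

$$I(f;g)\le E\,\mathrm{KL}\big(\mathscr L(g\mid f)\,\|\,\mu\big)\le E\log(1/\mu(c)).\tag{4.4}$$

The first inequality holds for every $g$, and the second follows from convexity. We will also use without comment that $x^2\le y^2+2V^{1/2}\eta$ whenever $0\le x\le\min(V^{1/2},y+\eta)$ and $y,\eta\ge0$.

**LEMMA 4.1.** *Let $\psi(t,x)$ be measurable and nondecreasing in $x\ge0$, with $0\le\psi(t,x)\le M(t)$ and $\|M\|\le a$. For $0<\eta\le a$, the class $\mathscr F$ can be partitioned into at most $(Ka/\eta)^{2V}$ cells, on each of which the functions $\psi(\cdot,g(\cdot))$ have diameter at most $\eta$.*

PROOF. As $\mathscr F$ is finite, a condition $\psi(t,g(t))\ge x$ on $g\in\mathscr F$ is equivalent to a condition $g(t)\ge y$. So the transformed class has index at most $V$. By Theorem 2.6.7 of van der Vaart and Wellner (1996), it is covered by $KV(16e)^V\varepsilon^{-2(V-1)}$ balls of radius $\varepsilon\|M\|$, for $0<\varepsilon<1$. Take $\varepsilon=\eta/2a$. □

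**LEMMA 4.2.** *Let $\mathscr H:=\{\psi(\cdot,g(\cdot)):g\in\mathscr F\}$ be as in Lemma 4.1, with $a=AV^{1/2}$ and $A\ge2$. Under (4.1),*

$$E\max_{h\in\mathscr H}\exp\big(\xi(h)-\|h\|^2/2\big)\le A^{KV}.$$

PROOF. Split $\mathscr H$ into at most $A^{KV}$ cells of diameter at most $\eta:=V^{1/2}/A$. Fix a cell and a member $h_0$ of it. For $h$ in the cell,

$$|E\xi(h_0)\xi(h-h_0)|\le2V,\qquad\big|\|h\|^2-\|h_0\|^2\big|\le2V.$$

Tilt the law of $\xi$ by $e^{\xi(h_0)}$, and use $E\xi(h_0)^2\le\|h_0\|^2$. The expected maximum over the cell is then at most $e^{3V}E\exp\max\xi(h-h_0)$. Dudley's entropy bound and Lemma 4.1 give

$$E\max\xi(h-h_0)\le K\eta(V\log A)^{1/2}\le KV.$$

By Gaussian concentration, the cell contributes at most $e^{KV}$. □

**LEMMA 4.3.** *Let $A\ge2$, $0\le s\le A$ and $1\le\kappa\le A$. Let $U$ be finite-valued and $g$ be $\mathscr F$-valued, coupled with $f$ in any way. Let $M\ge0$ be a function determined by $U$, with $\|M\|\le AV^{1/2}$. Then*

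(a) $L(s)\le I(f;U)+\frac s2R(M)+KV\log A$;

(b) $L(s)\le I(g;U)+\frac s2R(M\wedge\kappa g)+KV\log A$.

PROOF. For each value of $U$, partition $\mathscr F$ into at most $A^{KV}$ cells on which $M\wedge\kappa g$ varies by at most $\eta:=V^{1/2}/A$. Let $c$ be the cell containing $g$, and let $\mu$ and $\mu_U$ be the law of $g$ and its conditional law given $U$. Draw $g'$ from $\mu(\cdot\mid c)$. By data processing,

$$E\log\frac1{\mu(c)}=E\log\frac{\mu_U(c)}{\mu(c)}+E\log\frac1{\mu_U(c)}\le I(g;U)+KV\log A.$$

Also $\|(f-\kappa g')^+\|\le\|(f-M\wedge\kappa g)^+\|+\eta$, so

$$\tfrac s2R(\kappa g')\le\tfrac s2R(M\wedge\kappa g)+V.$$

For (a), take $g=f$ and $\kappa=1$, so that $\mu=\pi$, and apply (4.3) and (4.4) to $g'$. For (b), apply (a) with $g'$ and $\kappa g'$ in place of $U$ and $M$, and use (4.4). □

**PROPOSITION 4.4.** *For $B\ge1$ and any coupling of $f$ with $\xi$,*

$$E\xi(f)\le\tfrac12B\bar\sigma^2+\int_B^\infty L(u^2)\frac{du}{u^2}+KVB^{-1/3}\log2B.$$

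PROOF. Put $\beta_0:=0$, $\beta_k:=(B^{2/3}+k-1)^{3/2}$ for $k\ge1$, and $s_k:=\beta_k\beta_{k+1}$. Fix a large $N$. Given $(f,\xi)$, draw $g_1,\dots,g_{N-1}$ independently from the Gibbs kernels at $s_1,\dots,s_{N-1}$, and set $g_N:=f$. Let

$$U_k:=(g_1,\dots,g_k),\qquad M_k:=\max_{j\le k}g_j,\qquad\Psi_k:=I(f;U_k)+\tfrac12s_kR(M_k),$$

with $M_0:=0$. Note that $\|M_k\|\le(kV)^{1/2}$ and $k\le\beta_k$.

We first show that retaining the earlier $g_j$ costs little. This is an approximate form of successive refinement (Equitz and Cover (1991)). For $2\le k<N$, conditional independence and a pointwise identity give

$$I(f;U_k)=I(f;U_{k-1})+I(f;g_k)-I(g_k;U_{k-1}),$$

$$R(M_k)=R(g_k)+\big[R(M_{k-1})-R(M_{k-1}\wedge g_k)\big].$$

The bracket is nonpositive, $s_k\ge s_{k-1}$, and $I(f;g_k)+\frac12s_kR(g_k)\le L(s_k)$. Hence

$$\Psi_k\le L(s_k)+\Psi_{k-1}-\big[I(g_k;U_{k-1})+\tfrac12s_{k-1}R(M_{k-1}\wedge g_k)\big].$$

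By Lemma 4.3(b), the last bracket is at least $L(s_{k-1})-KV\log2\beta_k$. Since $\Psi_1\le L(s_1)$, induction yields

$$\Psi_k\le L(s_k)+KV\sum_{j\le k}\log2\beta_j,\qquad k<N.\tag{4.5}$$

Now define

$$d_j:=f\wedge M_j-f\wedge M_{j-1},\qquad h_k:=\sum_{j\le k}\beta_jd_j.$$

Let $p_k:=\beta_k^{-1}-\beta_{k+1}^{-1}$ for $1\le k<N$, and $p_N:=\beta_N^{-1}$. Since $\sum_{k\ge j}p_k=1/\beta_j$, we have $\sum_kp_kh_k=f$ and

$$\sum_kp_k\|h_k\|^2=\sum_{i,j}(\beta_i\wedge\beta_j)\langle d_i,d_j\rangle=\sum_{k=0}^{N-1}(\beta_{k+1}-\beta_k)\|(f-M_k)^+\|^2.\tag{4.6}$$

For fixed $U_k$, the value $h_k(t)$ is a nondecreasing function of $f(t)$, and $0\le h_k\le\beta_kM_k$. Apply the Donsker–Varadhan inequality to the law of $\xi$ given $U_k$. By Lemma 4.2 and $I(\xi;U_k)\le I(f;U_k)$,

$$E\xi(h_k)\le\tfrac12E\|h_k\|^2+I(f;U_k)+KV\log2\beta_k.$$

Multiply by $p_k$ and sum. Using (4.5), (4.6) and $\beta_{k+1}-\beta_k=p_ks_k$ for $1\le k<N$, we obtain

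$$E\xi(f)\le\tfrac12B\bar\sigma^2+\sum_{k<N}p_kL(s_k)+KV\sum_{j\ge1}\frac{\log2\beta_j}{\beta_j}+\frac{\log|\mathscr F|}{\beta_N}.$$

The series in $j$ is at most $KB^{-1/3}\log2B$, and the last term tends to 0 as $N\to\infty$.

Finally, under the probability measure $du/(p_ku^2)$ on $[\beta_k,\beta_{k+1}]$, the mean of $u^2$ is $s_k$. Concavity of $L$ therefore gives

$$p_kL(s_k)-\int_{\beta_k}^{\beta_{k+1}}L(u^2)\frac{du}{u^2}\le p_k(\beta_{k+1}^2-\beta_k^2)\big(L'(\beta_k^2)-L'(\beta_{k+1}^2)\big).$$

Here $p_k(\beta_{k+1}^2-\beta_k^2)\le2(\beta_{k+1}-\beta_k)^2/\beta_k\le KB^{-1/3}$, and the differences of $L'$ sum to at most $V/2$. □

We turn to the lower bound. From now on $W$ is independent of $f$. For $u\ge0$ define the observation and the likelihoods

$$Y(h):=W(h)+u\langle f,h\rangle,\qquad\ell(h):=e^{uY(h)-u^2\|h\|^2/2},\qquad\bar\ell(c):=\sum_{g\in c}\pi(g)\ell(g).$$

The pair $(f,Y)$ has density $\ell(f)$ with respect to $\pi\times\mathscr L(W)$, and

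$$\ell(h)/\ell(f)=\exp\big(uW(h-f)-\tfrac12u^2\|h-f\|^2\big).\tag{4.7}$$

Put $\iota:=\log(\ell(f)/\bar\ell(\mathscr F))$ and $i(u):=E\iota=I(f;Y)$. The function $i$ is nondecreasing by data processing, and $0\le i(u)\le\bar\sigma^2u^2/2$.

Choose a coupling of $(Y(g))_{g\in\mathscr F}$ with an index $\hat g$ of law $\pi$ which maximizes $EY(\hat g)$. One exists by weak compactness. We draw $\hat g$ from the corresponding kernel, so that it is conditionally independent of $f$ given $Y$. Let

$$D(u):=\tfrac12E\|f-\hat g\|^2=\bar\sigma^2-E\langle f,\hat g\rangle.$$

**LEMMA 4.5.** *The function $D$ is nonincreasing, and $w(\pi)\ge\int_0^\infty D(u)\,du$.*

PROOF. Let $\varphi(u)$ be the supremum of $EW(g)+uE\langle f,g\rangle$ over all couplings of $(f,W)$ with an index $g$ of law $\pi$. This function is convex, and $E\langle f,\hat g\rangle$ is a subgradient at $u$. So $D$ is nonincreasing. The choice $g=f$ gives $\varphi(t)\ge t\bar\sigma^2$. Therefore

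$$w(\pi)=\varphi(0)=\varphi(t)-\int_0^t(\bar\sigma^2-D(u))\,du\ge\int_0^tD(u)\,du.\qquad\square$$

For the next four lemmas fix $B\ge1$, and set

$$\Lambda:=V\log2B,\qquad\kappa:=B^2,\qquad\eta:=V^{1/2}/B^2,\qquad r(f,g):=f1_{[f>\kappa g]}.$$

Writing $r=r(f,g)$, we have

$$(f-\kappa g)^+\le r\le(f-g)^++f/\kappa,\qquad\langle g-f+r,r\rangle=\langle g,r\rangle\le V/\kappa.\tag{4.8}$$

For each $f\in\mathscr F$ choose a partition $\mathscr P_f$ of $\mathscr F$ into at most $e^{K\Lambda}$ cells such that, as $g$ ranges over a cell, each of

$$f\wedge g,\qquad r(f,g),\qquad g-r(g,f)\tag{4.9}$$

varies by at most $\eta$ in norm. Lemma 4.1 provides one, because

$$r(f,g)=f-f1_{[\kappa g\ge f]},\qquad g-r(g,f)=g\wedge\kappa f-\kappa f1_{[g>\kappa f]}.$$

For $c\in\mathscr P_f$ let $r_c$ be $r(f,g)$ for one fixed $g\in c$. Define the energies

$$H^0_u(c):=\log\frac1{\pi(c)}+\frac{u^2}2\|r_c\|^2,\qquad H_u(c):=H_u^0(c)+uW(r_c),$$

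and put

$$\Phi_u(t):=E\min_{c\in\mathscr P_f}\big(H_u^0(c)+tW(r_c)\big),\qquad\Gamma(u):=\Phi_u(u),\qquad\omega(u):=\Phi_u(0)-\Phi_u(2u).$$

The function $\Phi_u$ is concave and even, hence nonincreasing on $[0,\infty)$. Thus $\omega\ge0$, and it measures how much the noise can lower the minimum.

**LEMMA 4.6.** *For $B\le u\le2B$,*

$$|\Phi_u(0)-L(u^2)|\le K\Lambda,\qquad\omega(u)\le K\Lambda B^{2/3}+2\delta(3B).$$

*Moreover $\int_B^{2B}\omega(u)\,du\le K\Lambda B^{5/3}$.*

PROOF. By (4.8), $\|r_c\|\le\|(f-g)^+\|+2\eta$ for $g\in c$. Hence

$$\int e^{-u^2\|(f-g)^+\|^2/2}\,d\pi(g)\le e^{KV}\sum_ce^{-H_u^0(c)},$$

which gives $\Phi_u(0)\le L(u^2)+K\Lambda$.

Let $c_0$ minimize $H_u^0(c)$ and let $c_1$ minimize $H_u^0(c)+2uW(r_c)$, with ties broken by a fixed order. Write $r_j:=r_{c_j}$. Given $(f,W)$, draw $g_0$ and $g_1$ independently, $g_j$ from $\pi(\cdot\mid c_j)$. By (4.8), $(f-\kappa g_j)^+$ is dominated by a function within $\eta$ of $r_j$. Lemma 4.3(a) with $M=\kappa g_0$, together with (4.4), gives $L(u^2)\le\Phi_u(0)+K\Lambda$.

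To bound $\omega$, put

$$\tau:=B^{4/3},\qquad X:=EH_u^0(c_1)-\Phi_u(0),\qquad\rho:=E\|r_0-r_1\|^2.$$

The cell $c_0$ depends only on $f$, so for any $t$,

$$E\max_c\big[tW(r_0-r_c)-\tfrac12t^2\|r_0-r_c\|^2\big]\le K\Lambda.$$

Taking $t=\tau/2u$, we get

$$\omega(u)+X=2uEW(r_0-r_1)\le K\Lambda u^2/\tau+\tau\rho/2.\tag{4.10}$$

For the same reason $g_0$ and $g_1$ are conditionally independent given $f$. Therefore

$$I(f;(g_0,g_1))+I(g_0;g_1)=I(f;g_0)+I(f;g_1)\le\sum_{j=0,1}E\log(1/\pi(c_j)).$$

Apply Lemma 4.3(a) with $M=\kappa(g_0\vee g_1)$, and Lemma 4.3(b) with $M=\kappa g_0$ and $g=g_1$. This gives

$$L(u^2+\tau)\le I(f;(g_0,g_1))+\tfrac12(u^2+\tau)E\|r_0\wedge r_1\|^2+K\Lambda,$$

$$L(u^2-\tau)\le I(g_0;g_1)+\tfrac12(u^2-\tau)E\|r_0\vee r_1\|^2+K\Lambda.$$

Each $r_j$ is $f$ times an indicator. So the two squared norms have sum $\|r_0\|^2+\|r_1\|^2$ and difference $\|r_0-r_1\|^2$. Adding the inequalities, we find

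$$L(u^2+\tau)+L(u^2-\tau)\le2\Phi_u(0)+X-\tau\rho/2+K\Lambda.$$

Combining this with (4.10) and the first assertion yields

$$\omega(u)\le K\Lambda B^{2/3}+\Delta(u^2),\qquad\Delta(s):=2L(s)-L(s+\tau)-L(s-\tau).$$

The definition of $\delta$ gives $\Delta(u^2)\le2\delta(3B)$. Also $\Delta(s)=\int_{-\tau}^\tau(\tau-|y|)|L''(s+y)|\,dy$, so $\int_\tau^\infty\Delta(s)\,ds\le\tau^2V/2$. It follows that $\int_B^{2B}\Delta(u^2)\,du\le VB^{5/3}$. □

Call a random variable $\zeta$ *small* if $Ee^{\zeta/K}\le e^{K\Lambda}$ for a universal $K$. By Hölder's inequality, a sum of boundedly many small variables is small. A small variable satisfies $E\zeta\le K\Lambda$ and $\mathbb P[\zeta>K\Lambda]\le B^{-2}$.

**LEMMA 4.7.** *Let $B\le u\le4B$. Then $|\Gamma(u)-i(u)|\le K\Lambda$. Further, there is a random cell $\hat c\in\mathscr P_f$ such that $\zeta:=H_u(\hat c)-\min H_u$ is small and*

$$\|(f\wedge\hat g-g)^+\|\le2\eta\quad\text{for all }g\in\hat c.\tag{4.11}$$

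PROOF. Let $d$ be the cell of $\mathscr P_{\hat g}$ containing $f$. We claim that

$$\zeta_1:=\max_{c\in\mathscr P_f}\Big[\log\frac{\bar\ell(c)}{\ell(f)}+H_u(c)\Big],\qquad\zeta_2:=\iota-\min H_u,\qquad\zeta_3:=\log\frac{\bar\ell(\mathscr F)}{\bar\ell(d)}$$

are all small.

For $g\in c$, (4.7) and (4.8) give

$$E\Big[\frac{\ell(g)}{\ell(f)}e^{uW(r_c)+u^2\|r_c\|^2/2}\,\Big|\,f\Big]=\exp\big(u^2\langle g-f+r_c,r_c\rangle\big)\le e^{KV}.$$

Averaging over $\pi(\cdot\mid c)$ and summing over $c$, we get $Ee^{\zeta_1}\le e^{K\Lambda}$.

For $\zeta_2$, take any $g\in\mathscr F$ and $a\in\mathscr P_g$, pick $h\in a$, and put $t_{g,a}:=h-r(h,g)$. Let

$$Q:=\sum_g\pi(g)\sum_{a\in\mathscr P_g}\ell(t_{g,a}).$$

The density of $Y$ with respect to $\mathscr L(W)$ is $\bar\ell(\mathscr F)$, and under $\mathscr L(W)$ each likelihood has mean 1. Hence $E[Q/\bar\ell(\mathscr F)]\le e^{K\Lambda}$.

If $g\in c\in\mathscr P_f$ and $a$ is the cell of $\mathscr P_g$ containing $f$, then (4.9) shows that $f-t_{g,a}=r_c+z_g$ with $\|z_g\|\le2\eta$. Let $z_c$ be the average of $z_g$ under $\pi(\cdot\mid c)$. Keeping only these terms of $Q$, and using (4.7) and Jensen's inequality, we find that for every $c\in\mathscr P_f$,

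$$\log(Q/\ell(f))\ge-H_u(c)-uW(z_c)-KV.$$

Thus

$$\zeta_2\le\log(Q/\bar\ell(\mathscr F))+\max_cuW(z_c)+KV.$$

Given $f$, the maximum is over at most $e^{K\Lambda}$ centered normal variables of variance at most $KV$. So $\zeta_2$ is small.

Given $(Y,\hat g)$, the probability that $f$ lies in a set $a$ is $\bar\ell(a)/\bar\ell(\mathscr F)$. Therefore $Ee^{\zeta_3}=E|\mathscr P_{\hat g}|\le e^{K\Lambda}$, and the claim is proved.

Now let $\hat c$ maximize $\bar\ell(c\cap d)$ over $c\in\mathscr P_f$. Then $\bar\ell(\hat c)\ge e^{-K\Lambda}\bar\ell(d)$, whence

$$\iota-\zeta_2=\min H_u\le H_u(\hat c)\le\iota+\zeta_1+\zeta_3+K\Lambda.$$

This shows that $\zeta$ is small. Taking expectations gives $|\Gamma(u)-i(u)|\le K\Lambda$.

Finally, choose $h\in\hat c\cap d$. Then $\|\hat g\wedge f-\hat g\wedge h\|\le\eta$, and $\|f\wedge h-f\wedge g\|\le\eta$ for $g\in\hat c$. So $f\wedge\hat g$ is within $\eta$ of $f\wedge\hat g\wedge h$, which is within $\eta$ of $f\wedge\hat g\wedge g$. The last function is at most $g$, and (4.11) follows. □

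Write $\hat r:=r_{\hat c}$.

**LEMMA 4.8.** *For $B\le u\le2B$ and $0<\tau\le u$,*

$$D(u)\ge E\|\hat r\|^2-K(\Lambda+\omega(u))/u^2,\tag{4.12}$$

$$D(u)\ge\frac{i(u+\tau)-i(u)}{\tau(u+\tau/2)}-\frac{K\Lambda}{\tau u}-\frac{K\omega(u)}{u^2}.\tag{4.13}$$

PROOF. Put $X:=EH_u^0(\hat c)-\Phi_u(0)\ge0$ and $y:=uEW(\hat r)$. Lemma 4.7 gives $X+y\le K\Lambda$, and the definition of $\omega$ gives $X+2y\ge-\omega(u)$. Hence

$$X\le\omega(u)+K\Lambda,\qquad y\le K\Lambda.\tag{4.14}$$

Draw $g$ from $\pi(\cdot\mid\hat c)$. By (4.8) and (4.11),

$$\|\hat r\|\le\|(f-g)^+\|+2\eta\le\|(f-\hat g)^+\|+4\eta.$$

Therefore $E\|(f-\hat g)^+\|^2\ge E\|\hat r\|^2-KV/u^2$.

By (4.11) we also have $\|(\hat g-g)^+\|\le\|(\hat g-f)^+\|+2\eta$. Since $\hat g$ has law $\pi$, we may use (4.3) and (4.4) with $\hat g$ in place of $f$. This gives

$$L(u^2)\le E\log(1/\pi(\hat c))+\tfrac12u^2E\|(\hat g-f)^+\|^2+KV.$$

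On the other hand, Lemma 4.6 and (4.14) give

$$E\log(1/\pi(\hat c))+\tfrac12u^2E\|\hat r\|^2\le L(u^2)+\omega(u)+K\Lambda.$$

So $E\|(\hat g-f)^+\|^2\ge E\|\hat r\|^2-K(\Lambda+\omega(u))/u^2$. Averaging the two one-sided bounds proves (4.12).

Next, evaluating $H_{u+\tau}$ at $\hat c$ and using (4.14), we get

$$\Gamma(u+\tau)\le\Gamma(u)+\tau(u+\tau/2)E\|\hat r\|^2+K\Lambda.$$

Together with Lemma 4.7 and (4.12), this proves (4.13). □

For fixed $\tau$, the term $\Lambda/\tau u$ in (4.13) is not integrable at infinity. The next lemma is used for large $u$ instead. Put

$$\varepsilon_B:=V^2B^{-1/3}\log^3(2B).$$

**LEMMA 4.9.** *We have*

$$\int_B^{2B}D(u)\,du\ge\frac{i(2B)}{2B}-\frac{i(B)}B+\int_B^{2B}i(u)\frac{du}{u^2}-K\varepsilon_B.$$

PROOF. Fix $u\in[B,2B]$. Let $c^*$ minimize $H_u$, and put $r^*:=r_{c^*}$ and $S:=\|r^*-\hat r\|\le V^{1/2}$. We first show that $S$ is usually very small. Choose $a=K\Lambda\ge V^{1/2}$ so that $\mathbb P[\zeta>a]\le B^{-2}$.

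For $x\ge a/u$, put $\tau:=a/x\le u$ and $t:=(u^2+\tau^2)^{1/2}\le2u$. By concavity,

$$\Phi_u(u)-\Phi_u(t)\le(t-u)\omega(u)/u\le\tau^2\omega(u)/2u^2.$$

If $W'$ is an independent copy of $W$, then $\Phi_u(t)=E\min_c(H_u(c)+\tau W'(r_c))$. Restricting this minimum to $c^*$ and $\hat c$, we obtain

$$\Phi_u(u)-\Phi_u(t)\ge E\big(\tau W'(r^*-\hat r)-\zeta\big)^+\ge a\,E(Z-1)^+\,\mathbb P[\zeta\le a,\ S\ge x].$$

Therefore $\mathbb P[\zeta\le a,\ S\ge x]\le Ka\omega(u)/(ux)^2$. Integrating against $2x\,dx$ up to $V^{1/2}$, and treating $x<a/u$ and $[\zeta>a]$ trivially, gives

$$ES^2\le K\big(\Lambda^2+\Lambda\omega(u)\log2B\big)/B^2.\tag{4.15}$$

Both $r^*$ and $\hat r$ are $f$ times indicators, so $\|\hat r\|^2\ge\|r^*\|^2-S^2$.

The function $\Gamma$ is locally Lipschitz. Evaluating $H_{u+h}$ at $c^*$ and letting $h\downarrow0$ shows that, for almost every $u$,

$$\Gamma'(u)\le uE\|r^*\|^2+EW(r^*)\le uE\|r^*\|^2.$$

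The last step holds because $uEW(r^*)\le\Phi_u(u)-\Phi_u(0)\le0$. By (4.12) and (4.15),

$$D(u)\ge\Gamma'(u)/u-K\big(\Lambda^2+\Lambda\omega(u)\log2B\big)/B^2.$$

Integrate over $[B,2B]$. The error term contributes at most $K\varepsilon_B$, by Lemma 4.6. Integrate $\Gamma'(u)/u$ by parts and replace $\Gamma$ by $i$. By Lemma 4.7 this costs at most $K\Lambda/B$. □

Neither $D$ nor $i$ depends on the partitions. We may therefore sum Lemma 4.9 over $B,2B,4B,\dots$ to obtain

$$\int_B^\infty D(u)\,du\ge\int_B^\infty i(u)\frac{du}{u^2}-\frac{i(B)}B-K\varepsilon_B.\tag{4.16}$$

Lemmas 4.6 and 4.7 show that

$$i(u)\ge L(u^2)-\omega(u)-K\Lambda,\qquad B\le u\le2B.\tag{4.17}$$

Summing over the same ranges gives

$$\int_B^\infty i(u)\frac{du}{u^2}\ge\int_B^\infty L(u^2)\frac{du}{u^2}-KVB^{-1/3}\log2B.\tag{4.18}$$

PROOF OF THEOREM 2.1. Proposition 4.4 with $B=1$ gives the upper bound $J(\pi)+KV$.

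For the lower bound put $B_0:=V^4$ and $\tau:=\log B_0$. Then $1\le\tau\le B_0/2$ and $\varepsilon_{B_0}\le KV$. Integrate (4.13) over $[\tau,B_0]$, using the ranges $[2^j,2^{j+1}]$. By Lemma 4.6 the two error terms contribute at most $KV\tau$.

For the main term, change variables and use

$$\frac1\tau\Big(\frac1{u-\tau/2}-\frac1{u+\tau/2}\Big)\ge\frac1{u^2}.$$

As $i$ is nondecreasing, this gives

$$\int_\tau^{B_0}\frac{i(u+\tau)-i(u)}{\tau(u+\tau/2)}\,du\ge\int_{2\tau}^{B_0}i(u)\frac{du}{u^2}+\frac{i(B_0)}{B_0+\tau}-\int_\tau^{2\tau}\frac{i(u)}{\tau u}\,du.$$

Since $i(u)\le Vu^2/2$, we conclude that

$$\int_\tau^{B_0}D(u)\,du\ge\int_1^{B_0}i(u)\frac{du}{u^2}+\frac{i(B_0)}{B_0}-KV\tau.$$

Add (4.16) at $B_0$, and apply Lemma 4.5 and (4.18) at $B=1$. The range $u\le1$ contributes at most $V/2$ to $J(\pi)$, so

$$w(\pi)\ge J(\pi)-KV\log V.$$

Undoing the normalization multiplies both errors by $\sigma V^{-1/2}$. □

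PROOF OF THEOREM 2.3. If $\lambda\le9V$, the result follows from Theorem 2.1. Otherwise put $B:=(\lambda/9V)^{1/2}\ge1$. By (2.2) and (4.2), $\delta(3B)\le\log2$. Proposition 4.4 and (4.2) then give the upper bound $J(\pi)+K\varepsilon_B$.

By (4.17) and Lemma 4.6, $i(u)\ge\bar\sigma^2u^2/2-K\Lambda B^{2/3}$ on $[B,2B]$. Since $D$ is nonincreasing and $i(B)\le\bar\sigma^2B^2/2$, Lemma 4.9 yields

$$\int_0^BD(u)\,du\ge\int_B^{2B}D(u)\,du\ge B\bar\sigma^2-K\varepsilon_B.$$

Adding (4.16) and using (4.18), we get

$$w(\pi)\ge\tfrac12B\bar\sigma^2+\int_B^\infty L(u^2)\frac{du}{u^2}-K\varepsilon_B\ge J(\pi)-K\varepsilon_B.$$

Finally, $\sigma V^{-1/2}\varepsilon_B\le KV^2\sigma\lambda^{-1/6}\log^3\lambda$. □

PROOF OF COROLLARY 2.2. For finite $\mathscr F$, the definition of $w$ gives

$$E\max(W_P+b)=\sup_\pi\Big(w(\pi)+\int b\,d\pi\Big).$$

Also $|W_P-G_P|\le\sigma|Z|$ on $\mathscr F$. So (i) follows from Theorem 2.1 and monotone convergence. Part (iii) follows from (i), Gaussian concentration and the portmanteau theorem.

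For (ii), work in the normalization above and fix $\mu$ and $\pi$. Draw $g$ from the Gibbs kernel at $u^2$ formed with $\mu$ in place of $\pi$. Lemma 4.3(a), with $U=M=g$, gives for $u\ge1$

$$L(u^2)\le-E\log\int e^{-u^2\|(f-h)^+\|^2/2}\,d\mu(h)+KV\log2u.$$

Integrating and rescaling, we obtain $J(\mathscr F)\le\inf_\mu\max_fJ_\mu(f)+K\sigma V^{1/2}$.

Conversely, take $N>J(\mathscr F)$ and put $\phi(\mu,\pi):=\int(J_\mu\wedge N)\,d\pi$. This is linear in $\pi$, and lower semicontinuous in $\mu$ by Fatou's lemma. For such functions on a simplex, the inequality of Fan (1972) states that $\min_\mu\sup_\pi\phi(\mu,\pi)\le\sup_\pi\phi(\pi,\pi)$. Hence some $\mu$ satisfies $\max_fJ_\mu(f)\le J(\mathscr F)$. □

PROOF OF COROLLARY 2.4. We have $E\max W_P=w(\pi^*)\ge w(\pi)$ for all $\pi$, so Theorem 2.3 gives both estimates. For the last assertion, put $\bar f:=\int f\,d\pi^*$. Gaussian integration by parts shows that $\operatorname{cov}(\max W_P,W_P(h))=\langle\bar f,h\rangle$. Hence $\|\bar f\|^2\le\operatorname{var}(\max W_P)$, and the remark after (2.2) applies. □

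## 5. Proofs for weighted processes and the examples.

PROOF OF THEOREM 3.1. Take $\varepsilon$ so small that $\sigma_\varepsilon<\infty$, and apply Corollary 2.2(i) to $\mathscr F_\varepsilon$.

If $J(\mathscr F_\varepsilon)=\infty$, the maxima of $G_P$ over finite subclasses have unbounded means and variances at most $\sigma_\varepsilon^2$. Hence $Z_\varepsilon=\infty$ a.s. This proves (3.1) when its right side is infinite.

Otherwise Gaussian concentration gives (3.2), so $Z_\varepsilon-J(\mathscr F_\varepsilon)\to0$ in probability. Both terms are monotone in $\varepsilon$, and (3.1) follows. □

PROOF OF (3.3). By symmetry $\pi^*$ is uniform, and $\sigma=1$. For two independent indices, let $k$ be the vector of lengths of their common prefixes. Then $\langle f,g\rangle=A(k)$ and $\|f\ominus g\|^2=1-A(k)$. Each value of $k$ has probability between $2^{-|k|-d}$ and $2^{-|k|}$.

Let $L_0(u^2)$ denote the minimum in (3.3). Then $L\le L_0+d\log2$. Since $L_0(s)\le s/2$, we also have

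$$e^{L_0(s)-L(s)}\le\sum_k\min(1,e^{s/2}2^{-|k|})\le\Big(\sum_{j\ge0}\min(1,e^{s/2}2^{-j})\Big)^d\le(K(1+s))^d.$$

Thus $|L(s)-L_0(s)|\le\min(s/2,\,Kd\log(2+s))$, and Theorem 2.1 gives (3.3).

Now suppose $A(k)\le M|k|/n$. For a small enough $c=c(d,M)$, the law $\pi^*$ is $\lambda$-diffuse with $\lambda=cn$, and $L_0(s)=s/2$ for $s\le\lambda$. Use (4.2) for $u^2\le\lambda$ and the preceding bound for larger $u$. This shows that $J(\pi^*)$ differs from the integral in (3.3) by $O(n^{-1/2}\log n)$. Theorem 2.3 completes the proof. □

PROOF OF PROPOSITION 2.5. (i) Let $P$ be uniform on the shattered set, and let $\pi$ be uniform on $2^v$ sets with distinct traces. The maximizer of $W_P$ among these sets has law $\pi$, so

$$w(\pi)=v^{1/2}EZ^+=(0.3989\ldots)\,v^{1/2}.$$

Here $L(s)=\frac v2\log\big(2/(1+e^{-s/2v})\big)$. Integration by parts gives

$$J(\pi)=\frac{v^{1/2}}2\int_0^\infty\frac{du}{1+e^{u^2/2}}=(0.3790\ldots)\,v^{1/2}.$$

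(ii) We use a discrete form of the slowdown found by Fang and Zeitouni (2012). For large $m$ put

$$N:=\lfloor e^{m^2/2}\rfloor,\qquad\gamma:=(2\log N)^{1/2}\le m,\qquad a_j:=1+(m+1-j)/m.$$

Let $P$ be uniform on the vertices of the $N$-ary tree of depth $m$, and let $e_v$ be the indicator of $v$, scaled to have norm 1. To each path $(v_1,\dots,v_m)$ descending from the root assign the function $\sum_ja_je_{v_j}$. The families of paths through two given vertices are nested or disjoint, so the index is 2. By symmetry $\pi^*$ is uniform, and $\sigma^2=\sum a_j^2\in[m,4m]$.

Two independent paths share their first $k$ vertices with probability $N^{-k}$. So the integral in (2.2) is at most $\sum_{k\ge0}(e^{4\lambda/m}/N)^k$, and $\pi^*$ is $\lambda$-diffuse for $\lambda:=m^3/10$. The same observation gives

$$L(u^2)\ge\tfrac12\sum_j\min(\gamma^2,u^2a_j^2)-\log(m+1).$$

In particular $\delta(\gamma/2)\le\log(m+1)$. Using (4.2) for $u\le\gamma/2$ and the last display for larger $u$, we obtain

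$$J(\pi^*)\ge\gamma\sum_ja_j-4\log(m+1)/\gamma.\tag{5.1}$$

Along a path define

$$S_k:=\sum_{j\le k}\big(W_P(e_{v_j})-\gamma\big),\qquad\chi:=\sum_{k\le m}\min(|S_k|,1),$$

and let $S^*$ be the largest value of $S_k^+$ in the whole tree. Then

$$W_P(f)-\gamma\sum_ja_j=S_m+\frac1m\sum_kS_k\le\frac{\gamma S_m-\chi}m+3S^*.$$

The variable $N^ke^{\gamma S_k}$ is a probability density, under which $S_1,\dots,S_k$ is a standard Gaussian random walk. It follows that $Ee^{\gamma S^*}\le m+1$. For that walk, each event $[|S_k|\ge1]$ has conditional probability at least $0.3$ given the past. Hence

$$E\sum_{\text{paths}}e^{\gamma S_m-\chi}\le(0.7+0.3/e)^m\le e^{-m/5}.$$

By Jensen's inequality,

$$E\max W_P\le\gamma\sum_ja_j-\tfrac15+3\log(m+1)/\gamma.$$

With (5.1), this shows that $J(\pi^*)-E\max W_P\ge\frac15-o(1)$ as $m\to\infty$. Since $\sigma\lambda^{-1/6}<3$, the result follows. □

## REFERENCES

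ADLER, R. J. and TAYLOR, J. E. (2007). *Random Fields and Geometry.* Springer, New York.

ALEXANDER, K. S. (1987). The central limit theorem for empirical processes on Vapnik–Červonenkis classes. *Ann. Probab.* **15** 178–203.

BALOGH, J., BERNSHTEYN, A., DELCOURT, M., FERBER, A. and PHAM, H. T. (2024). Sunflowers in set systems with small VC-dimension. Preprint.

BOLTHAUSEN, E. and KISTLER, N. (2006). On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* **16** 1–14.

BOVIER, A. and KURKOVA, I. (2004). Derrida's generalized random energy models 2: models with continuous hierarchies. *Ann. Inst. H. Poincaré Probab. Statist.* **40** 481–495.

DUDLEY, R. M. (1984). A course on empirical processes. *Lecture Notes in Math.* **1097** 1–142. Springer, New York.

EQUITZ, W. H. R. and COVER, T. M. (1991). Successive refinement of information. *IEEE Trans. Inform. Theory* **37** 269–275.

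FAN, K. (1972). A minimax inequality and applications. In *Inequalities III* 103–113. Academic Press, New York.

FANG, M. and ZEITOUNI, O. (2012). Slowdown for time inhomogeneous branching Brownian motion. *J. Stat. Phys.* **149** 1–9.

FERNIQUE, X. (1975). Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.* **480** 1–96. Springer, Berlin.

*Information, estimation and the sub-Gaussian comparison theorem* (2026). Preprint, arXiv:2612.31552.

LIU, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

MALLEIN, B. (2015). Maximal displacement of a branching random walk in time-inhomogeneous environment. *Stochastic Process. Appl.* **125** 3958–4019.

PATHAK, R. and ZHIVOTOVSKIY, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

POLLARD, D. (1982). A central limit theorem for empirical processes. *J. Austral. Math. Soc. Ser. A* **33** 235–248.

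SHANGGUAN, C. (2026). Thresholds and spread in set systems of bounded VC-dimension. arXiv:2609.30263.

TALAGRAND, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

VAN HANDEL, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

ZADIK, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
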